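# Two-sided fair rankings in few passes over the preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of rankings that maximize a concave welfare function of user and item utilities. Do, Corbett-Davies, Atif and Usunier obtain error $O(BU/t)$ after $t$ passes over the preferences, where $B$ bounds the curvature of the welfare function and $U$ the squared norm of the utilities. We improve the rate and remove both parameters. For their welfare family, with $N$ users, $m$ items and exposure as item utility, $\tilde O(1+\sqrt{m/(N\varepsilon)})$ passes give a ranking that is optimal, and Lorenz-efficient, up to a factor $1-\varepsilon$ on utilities. The total time is nearly linear once $N\ge m/\varepsilon$. In reciprocal recommendation, $\tilde O(\varepsilon^{-1/2})$ passes suffice. We also treat nonsmooth welfare functions and arbitrary concave criteria on item exposure, including generalized Gini functions.

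## 1 Introduction

A recommender system allocates useful content to its users and attention to its item producers. Do et al. [1] balance the two by maximizing a concave welfare function over stochastic rankings. Their main algorithmic result (Theorem 1 and Proposition 4 in [1]) is that a Frank-Wolfe iteration takes one sort per user, and that $t$ iterations leave an error $O(BU/t)$.

This guarantee has three weaknesses. The rate is slow. The constant $U$ grows quadratically with the number of users. Finally, $B$ is infinite for the strictly concave welfare functions of [1], unless utilities are shifted by an offset on which the bound then depends polynomially. The later extension to nonsmooth welfare functions converges at rate $1/\sqrt t$ [2].

We update one random user at a time, with momentum. A *pass* is $N$ updates, and takes $\tilde O(Nm)$ time for any number of recommendation slots. The guarantees are as follows, with $\varepsilon$ a relative error.

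| Welfare function | Setting | Guarantee |
|---|---|---|
| Bounded curvature | all | error $O(BU/t^2)$ |
| Family of [1] | all | $\tilde O(1/\sqrt\varepsilon)$ passes |
| Family of [1] | exposure | $\tilde O(1+\sqrt{m/(N\varepsilon)})$ passes |
| Nonnegative, additive, possibly nonsmooth | all | $\tilde O(1/\varepsilon)$ passes |
| Nonnegative, possibly non-additive on items | exposure | $\tilde O(1+\sqrt{m/N}/\varepsilon)$ passes |

The last four bounds do not depend on the preference values. The third is better than a $1/t^2$ rate by the factor $m/N$, so a larger audience needs fewer passes.

The main difficulty is that curvature grows when someone's utility falls. Step sizes must then shrink, which normally breaks the analysis of momentum. We give a small bonus weight to individuals close to their record low. The potential attached to this bonus drops whenever a new low is reached, and the drop pays for the change of step size.

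Section 2 sets up the problem, Section 3 gives lower bounds, and Section 4 presents the algorithm and its guarantees. Section 5 discusses related work. Proofs are in the appendices.

## 2 Fair rankings by welfare maximization

### 2.1 Formal framework

**Notation.** We use the model of [1]. There are $N$ users, $m$ items and position weights $v_1\ge\dots\ge v_m\ge0$, with $v_1>0$. A stochastic ranking for user $i$ gives item $j$ an expected exposure $x_{ij}$. The attainable vectors $x_i$ form the permutahedron $X$, the convex hull of the permutations of $v$. We call $x\in X^N$ a ranking.

Given preferences $\mu\ge0$, user $i$ has utility $\sum_j\mu_{ij}x_{ij}$ and item $j$ has utility $\sum_i\mu_{ji}x_{ij}$. In *one-sided* recommendation there are $n=N+m$ individuals. The *exposure model*, which is the main setting of [1], is the case $\mu_{ji}=1$. In *reciprocal* recommendation, $n=N=m$ and each individual receives the sum of the two utilities.

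Let $u(x)$ be the utility profile and $\mathcal U$ the set of feasible profiles. The uniformly random ranking $x^\circ$ has profile $u^\circ$, and $u\le m u^\circ$ for all $u\in\mathcal U$. We discard individuals with $u^\circ_a=0$.

**Welfare.** Unless stated otherwise, $W(u)=\sum_a\Phi_a(u_a)$. Each $\Phi_a$ is concave and nondecreasing on $(0,\infty)$, and is extended to $0$ by its limit. We write $W(x)$ for $W(u(x))$, fix a maximizer $x^*$ with profile $u^*$ and value $W^*$, and set $\operatorname{gap}(x)=W^*-W(x)$. The family of [1] is
$$\Phi_i=(1-\lambda)\psi(\cdot,\alpha_1)\ \text{ for users},\qquad \Phi_j=\lambda\psi(\cdot,\alpha_2)\ \text{ for items},\tag{1}$$
with $\lambda\in(0,1)$ and $\alpha_1,\alpha_2\le1$. Here $\psi(r,\alpha)$ is $r^\alpha$, $\log r$ or $-r^\alpha$ for positive, zero or negative $\alpha$. In the reciprocal case everyone uses the same $\psi(\cdot,\alpha)$.

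**Private and shared utilities.** In one-sided recommendation, the utility of user $i$ depends only on $x_i$. We may then declare users *private*, set $\pi_i(z)=\Phi_i(\sum_j\mu_{ij}z_j)$, and let the set $\mathcal A$ of *shared* individuals be the items. In any setting we may instead declare everyone shared and set $\pi_i=0$. In both cases
$$W(x)=\sum_i\pi_i(x_i)+\sum_{a\in\mathcal A}\Phi_a(u_a(x)),\qquad u_{\mathcal A}(x)=\sum_iA_ix_i,$$
with nonnegative matrices $A_i$. The influence of a single user is measured by
$$c_a=\max_{i,\ z\in X}(A_iz)_a,\qquad \gamma=\min\Big\{2,\ \max_{a\in\mathcal A}\frac{c_a}{u^\circ_a}\Big\}.$$
In the exposure model with private users, $\gamma\le mv_1/(N\|v\|_1)\le m/N$.

### 2.2 Approximate Lorenz efficiency

Call $x$ *$\varepsilon$-optimal* if $W(x)\ge W((1-\varepsilon)u)$ for every $u\in\mathcal U$. For (1) with exponents below $1$, $W$ increases strictly with joint Lorenz dominance of the user and item profiles [1, proof of Proposition 1]. An $\varepsilon$-optimal ranking is therefore not Lorenz-dominated by any feasible profile discounted by $1-\varepsilon$.

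For differentiable $\Phi_a$, let $w^*_a=\Phi_a'(u^*_a)$ and $S=\langle w^*,u^*\rangle$. These are finite, since otherwise moving towards $x^\circ$ would increase $W$. Optimality and concavity give, for all $u\in\mathcal U$,
$$\langle w^*,u\rangle\le S,\qquad W((1-\varepsilon)u)\le W^*-\varepsilon S.\tag{2}$$
So a gap of at most $\varepsilon S$ implies $\varepsilon$-optimality.

## 3 Limits of sparse and local methods

**Mixtures of few rankings.** The rate of [1] is tight for methods that add one permutation per iteration, by the usual sparsity argument [3]. Take one indifferent user, one slot, $2t$ items, and $\Phi_j(r)=2r-r^2$ on $[0,1]$. Every mixture of $t$ permutations has gap at least $1/(2t)$. We therefore store exposure vectors and sample permutations at the end.

**Local methods.** Join $i$ and $j$ by an edge when $\mu_{ij}+\mu_{ji}>0$. A randomized algorithm is *$r$-local* if the distribution of $x_i$ depends only on the problem size and the data within distance $r$ of $i$.

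**Proposition 1.** *For every $d\ge1$ there are two one-slot problems with $n=4d$ such that the following holds whenever all $\Phi_a$ equal one function $\Phi$. The all-ones profile is optimal in both, and on one of them any given $(2d-2)$-local algorithm has expected gap at least*
$$d\left[2\Phi(1)-\Phi\left(1-\tfrac1{2d}\right)-\Phi\left(1+\tfrac1{2d}\right)\right].$$

The bound is at least $1/(4d)$ for $\Phi=\log$, and equals $1/2$ for $\Phi(r)=\min(r,1)$. Being $\varepsilon$-optimal in expectation thus requires radius $\Omega(\varepsilon^{-1/2})$ and $\Omega(\varepsilon^{-1})$ respectively. Corollaries 1 and 2 attain these exponents.

## 4 Accelerated inference, one user at a time

### 4.1 The algorithm

The algorithm runs in phases, each starting from the output of the previous one.

> **Phase with start $x^0$ and parameter $\tau\in(0,1]$.** Set $\theta=\tau/N$ and $p=z=x^0$. Draw $T$ uniformly from $\{1,\dots,\lceil16/\theta\rceil\}$. Repeat $T$ times:
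>
> 1. Set $p\leftarrow(p+\theta z)/(1+\theta)$ and $y\leftarrow(1-\tau)p+\tau z$.
> 2. Choose weights $w\in\mathbb R^{\mathcal A}$ and convex functions $\Gamma_a$ by one of the rules below. Let $D_i$ be the Bregman divergence of $z'\mapsto\sum_{a\in\mathcal A}\Gamma_a((A_iz')_a)$.
> 3. Draw a user $i$ uniformly. Replace $z_i$ by a maximizer over $z'\in X$ of
> $$\tau\pi_i(z')+\tau\langle w,A_iz'\rangle-D_i(z',z_i).\tag{3}$$
>
> Return the last $y$.

A phase takes at most $17/\tau$ passes. We allow a tolerance $\zeta\ge0$ in step 3: the new point $z_i^+$ need only satisfy
$$\tau\big(\pi_i(z')-\pi_i(z_i^+)\big)+\big\langle\tau A_i^\top w-\nabla_1D_i(z_i^+,z_i),\,z'-z_i^+\big\rangle\le\zeta\quad\text{for all }z'\in X,\tag{4}$$
where $\nabla_1$ is the gradient in the first argument.

### 4.2 Guarantees without a curvature bound

**Definition 1.** Let $\kappa\ge1$. A function $\Phi\in C^2(0,\infty)$ with $h=-\Phi''\ge0$ is *$\kappa$-regular* if $h(r')\le\max(r/r',r'/r)^\kappa\,h(r)$ for all $r,r'>0$, and $g(r)=\sup_{r'\ge r}h(r')$ is finite for all $r>0$.

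For example, $\psi(\cdot,\alpha)$ is $\kappa$-regular for every $\kappa\ge2-\alpha$.

**Adaptive rule.** Set
$$\delta=\frac1{8\kappa},\qquad\sigma=\frac\delta{128},\qquad\tau=\frac\sigma{100},\qquad \hat h_a(r)=\min(1,c_a/r)\,h_a(r).$$
The *floor* $\ell_a$ is the smallest value of $u_a(p)$ so far in the current phase, including the initial and current values. With $y_a=u_a(y)$, use
$$w_a=\Phi_a'(y_a)+\underbrace{\hat h_a(\ell_a)\big((1+\sigma)\ell_a-y_a\big)_+}_{\text{bonus }\omega_a},\qquad \Gamma_a''(s)=3\tau^2g_a\big((1-\tau)\ell_a+\tau s\big).$$

Our main result is the following. It asks nothing of private users beyond concavity and monotonicity.

**Theorem 1.** *Suppose that $\Phi_a$ is $\kappa$-regular for every shared $a$. Let $\varphi_a(r)=r\min(r,c_a)g_a(r)$, with $\varphi_a(0)=0$, and let*
$$C=\sup_{u\in\mathcal U}\sum_{a\in\mathcal A}\varphi_a\big(\max(u_a,u^*_a)\big),\qquad V_0=\sum_{a}\Phi_a'(u^\circ_a)\,u^*_a,$$
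*using right derivatives in $V_0$. Then $L$ phases of the adaptive rule, started at $x^\circ$, take $O(\kappa L)$ passes and return $x$ with*
$$\mathbb E\operatorname{gap}(x)\le2^{-L}V_0+\frac{C}{10\kappa^2}+\frac{4\zeta}\theta .$$
*If all $\Phi_a$ are differentiable and $rh_a(r)\le\rho\,\Phi_a'(r)$ for all shared $a$ and $r>0$, then $C\le\rho\gamma S$.*

A $\kappa$-regular function is also regular for every larger $\kappa$, so $\kappa$ controls the accuracy.

**Corollary 1.** *For the family (1) with fixed exponents, and $\varepsilon\in(0,\frac12]$,*
$$O\big((1+\sqrt{\gamma/\varepsilon})\log(m/\varepsilon)\big)$$
*passes give $\mathbb E\operatorname{gap}(x)\le\varepsilon S/2$. In particular, $x$ is $\varepsilon$-optimal with probability at least $1/2$.*

Keeping the best of $k$ runs reduces the failure probability to $2^{-k}$. Theorem 1 also reaches nonsmooth functions.

**Corollary 2.** *Suppose only that $\Phi_a(0)=0$ for all $a$, and let $\varepsilon,\eta\in(0,\frac12]$. In every setting, $O(\varepsilon^{-1}\log(1/\eta)\log(m/\eta))$ passes give*
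$$\mathbb E\,W(x)\ge\max_{u\in\mathcal U}W((1-\varepsilon)u)-\eta W^*.$$

### 4.3 Non-additive welfare functions

Now let $W(x)=\sum_i\pi_i(x_i)+G(u_{\mathcal A}(x))$ with $G$ concave. If $\nabla G$ is $B$-Lipschitz, we use the **Euclidean rule** $w=\nabla G(u_{\mathcal A}(y))$ and $\Gamma_a(s)=B\tau^2s^2/2$.

**Proposition 2.** *Let $Q=\sum_i\max_{z\in X}\|A_iz\|_2^2$ and $U=\max_{u\in\mathcal U}\|u\|_2^2$. Then $Q\le U$. For all integers $L,k\ge0$, starting from $x^0$, $O(L+2^k)$ passes give*
$$\mathbb E\operatorname{gap}(x)\le16^{-L}\operatorname{gap}(x^0)+4^{-k}BQ.$$
*With everyone shared, and one Frank-Wolfe step as initialization, the error after $t$ passes is $O(BU/t^2)$.*

In the exposure model with private users, $Q=N\|v\|_2^2$, whereas $U\ge N^2\|v\|_2^2$.

**Corollary 3.** *In the exposure model, let the user functions $\Phi_i$ and the item criterion $G:\mathbb R_+^m\to\mathbb R$ be continuous, nonnegative, nondecreasing and concave. Then $\tilde O(1+\sqrt{m/N}/\varepsilon)$ passes give $\mathbb E\,W(x)\ge(1-\varepsilon)W^*$. Each update makes one call to the proximal map of $-G$.*

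For generalized Gini functions, which include the minimum exposure, that call costs $O(m\log m)$ [2].

### 4.4 Cost of a pass

We count real arithmetic operations and evaluations of the scalar functions involved. For (1), these functions have closed forms.

**Proposition 3.** *Normalize $v_1=1$. Let $\Lambda\ge2m$ be such that $\Lambda\zeta$ bounds the Lipschitz constant of $\tau\pi_i$ and the first two derivatives of the other terms of (3). Then an update costs $O(m\log^3\Lambda)$ operations, besides the gradient of a non-additive $G$. In Corollaries 1–3 this cost is $O(m\log^3(n/\varepsilon))$, with $n/(\varepsilon\eta)$ in place of $n/\varepsilon$ in Corollary 2.*

*The iterates take $O(m)$ memory per user. After $O(m\log m)$ preprocessing, a permutation with expected exposure $x_i$ can be sampled in $O(m)$ time.*

In the exposure model, Corollary 1 thus runs in time $\tilde O\big(Nm+m\sqrt{Nm/\varepsilon}\big)$.

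## 5 Related work

Frank-Wolfe inference for fair rankings was introduced in [1]. It was extended to generalized Gini functions in [2] and to online ranking in [4], and is still used in reciprocal recommendation [5]. Kletti et al. [6] represent stochastic rankings by points of the permutahedron.

Our phase is a form of the accelerated coordinate method of Fercoq and Richtárik [7], restarted as in linear coupling [8]. Gains of order $\sqrt N$ are familiar for such methods. Nonnegativity has been combined with coordinate acceleration for packing and covering programs [9], and for nonnegative least squares, where [10] obtains a scale-free $\varepsilon^{-1/2}$ bound. Proposition 2 is an application of these ideas, and Corollary 3 adds Moreau smoothing as in [2]. The floors, the bonus and their analysis in Theorem 1 are, to our knowledge, new.

Scale-free bounds are also known for neighboring problems. Up to logarithms, the dependence on the relative error is $1/\varepsilon$ for proportional response in Fisher markets [11] and for proportionally fair packing [12]. It is $1/\varepsilon^2$ in Young's solver for mixed packing and covering [13].

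General convex solvers depend only logarithmically on $1/\varepsilon$, at a larger polynomial cost in the input size. Much faster solvers exist for flows and for sums of functions of two variables [14]. They are preferable at high accuracy when the problem reduces to a flow, as in the exposure model with $\alpha_1=1$. In general they do not directly apply, because $x_{ij}$ enters a ranking constraint and two utilities.

## 6 Conclusion

Welfare-maximizing rankings can be computed at an accelerated rate that does not depend on the preference values and, in the exposure model, improves with the number of users. The results are theoretical. The constants are large and unoptimized, and the updates are randomized and sequential, whereas Frank-Wolfe treats users in parallel. Our lower bound concerns local algorithms only, and does not show that the dependence on $m/N$ is optimal. Scale-free acceleration for non-additive criteria on the user side is left open.

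## A Outline of the appendices

Appendix B analyzes one update and proves Proposition 2. Appendix C proves Theorem 1, and Appendix D the corollaries. Appendices E and F prove Propositions 3 and 1.

In Appendices B and C we make the private terms linear. Append to each $x_i$ a real coordinate that is at most $\pi_i(x_i)$, and use this coordinate in $W$ in place of $\pi_i(x_i)$. It equals $\pi_i$ at the first starting point, at $x^*$, and at each new $z_i^+$. Elsewhere it is averaged like the other coordinates. By concavity this preserves feasibility, keeps $x^*$ optimal, and can only overestimate the gap. It does not affect the rankings computed.

## B Analysis of one update

Let $(p,z)$ and $(p^+,z^+)$ be the states before and after an update. Put $x=(1-\tau)p+\tau z$ and $x^+=(1-\tau)p^++\tau z^+$. Direct substitution gives
$$x-y=\theta(y-z),\qquad x^+=y+\tau(z^+-z).\tag{5}$$
Write $D(x^*,z)=\sum_iD_i(x^*_i,z_i)$, using the divergences of this update.

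**Lemma 1.** *Let $F$ be a differentiable convex function of $u_{\mathcal A}$, with gradient $-w$ at $u_{\mathcal A}(y)$, minus the sum of the appended coordinates. Suppose that, whichever user $i$ is drawn,*
$$F(x^+)\le F(y)+\tau\langle\nabla_iF(y),z_i^+-z_i\rangle+D_i(z_i^+,z_i).\tag{6}$$
*Then*
$$\mathbb E\big[F(x^+)+D(x^*,z^+)\big]\le F(x)+D(x^*,z)-\theta\langle\nabla F(y),y-x^*\rangle+\zeta.$$

*Proof.* Condition (4) at $z'=x_i^*$ and the three-point identity give
$$\tau\langle\nabla_iF(y),z_i^+-x_i^*\rangle\le D_i(x_i^*,z_i)-D_i(x_i^*,z_i^+)-D_i(z_i^+,z_i)+\zeta.$$
Add (6) and average over $i$. The expectation is then at most
$$F(y)+D(x^*,z)+\theta\langle\nabla F(y),x^*-z\rangle+\zeta.$$
Finally, convexity and (5) give $F(y)\le F(x)+\theta\langle\nabla F(y),z-y\rangle$. ∎

**Proof of Proposition 2.** Nonnegativity gives $\sum_i\|A_ix_i\|^2\le\|\sum_iA_ix_i\|^2$, so $Q\le U$. It also gives $\|s-s'\|^2\le\|s\|^2+\|s'\|^2$ for $s,s'\ge0$, so $D(x^*,x^0)\le\tau^2BQ$.

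Apply Lemma 1 with $F=-W$ and $\zeta=\theta\tau^2BQ/16$. Smoothness gives (6), and $\langle\nabla F(y),y-x^*\rangle\ge\operatorname{gap}(y)$. Summing over $\lceil16/\theta\rceil$ updates shows that the output of a phase started at $x^0$ satisfies
$$\mathbb E\operatorname{gap}(y)\le\operatorname{gap}(x^0)/16+\tau^2BQ/8.$$
Run $L$ phases with $\tau=1$, then one phase for each of $\tau=2^{-1},\dots,2^{-k}$. The bound follows by induction.

When everyone is shared, a Frank-Wolfe step of length one has gap at most $\frac B2\max_{u,u'\in\mathcal U}\|u-u'\|^2\le BU$. Taking $L=k$ gives the last claim. ∎

## C Proof of Theorem 1

Fix a phase with start $x^0$ and profile $u^0$. Shared utilities stay positive because $p^+\ge p/(1+\theta)$. We drop the index $a$ when discussing one shared individual.

Regularity has the following consequences, which we use repeatedly:

- $h$ and $g$ vary by a factor at most $2$ between points of ratio at most $1+4\delta$.
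- $\hat h$ varies by a factor at most $2$ between points of ratio at most $1+2\delta$.
- $\hat h$ is locally Lipschitz, with $|r\hat h'(r)|\le2\kappa\hat h(r)$ almost everywhere.

Define $V(x)=\langle\nabla W(x),x^*-x\rangle$ and the nonnegative functions
$$d(r)=\int_r^{u^*}(u^*-\xi)h(\xi)\,d\xi,\qquad e(r)=(u^*-r)\int_r^{u^*}h(\xi)\,d\xi.$$
Taylor's formula and the optimality condition $\langle\nabla W(x^*),x^*-x\rangle\ge0$ give
$$V(x)=\operatorname{gap}(x)+\sum_{a\in\mathcal A}d_a(u_a(x)),\qquad V(x)\ge\sum_{a\in\mathcal A}e_a(u_a(x)).\tag{7}$$

Let $s_i=(A_iz_i)_a$ and $s_i^*=(A_ix_i^*)_a$, which lie in $[0,c]$. For a floor $\ell$, set
$$E(r;\ell)=\tfrac12\hat h(\ell)\big((1+\sigma)\ell-r\big)_+^2,\qquad \Delta(\ell)=3\tau^2\sum_i\int_{s_i}^{s_i^*}(s_i^*-\xi)\,g\big((1-\tau)\ell+\tau\xi\big)\,d\xi.$$
Thus the bonus is $-\partial_rE(y_a;\ell)$, and $\sum_a\Delta_a(\ell_a)=D(x^*,z)$. Our potential is
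$$\Psi=\operatorname{gap}(x)+\sum_{a\in\mathcal A}J_a(\ell_a)\ \ge0,\qquad J(\ell)=E(u_a(x);\ell)+\Delta(\ell).$$
We bound in turn the cost of lowering a floor, the bias of the bonus, and the initial potential.

**Lemma 2.** *If an update lowers a floor from $\ell$ to $\ell^+$, then, with $x$ and $z$ held fixed, $J(\ell^+)\le J(\ell)+\theta\,d(y_a)/2$.*

*Proof.* We have $u_a(p^+)=\ell^+<\ell\le u_a(p)$. By step 1, this implies $u_a(z)<\ell^+$, $y_a\le\ell^+$ and $\ell\le(1+\theta)\ell^+$. By (5),
$$(1-\tau)\ell\le u_a(x)=\ell^+-\big(\tau-\theta(1-\tau)\big)\big(\ell^+-u_a(z)\big)\le\ell^+.$$
Let $t\in[\ell^+,\ell]$. Then $q=(1+\sigma)t-u_a(x)$ lies in $[\sigma t,2\sigma t]$, so almost everywhere
$$\partial_tE(u_a(x);t)=\tfrac12\hat h'(t)q^2+(1+\sigma)\hat h(t)q\ \ge\ \tfrac12\sigma t\,\hat h(t).\tag{8}$$

Put $b=(1-\tau)t$, $R=\max(t,u^*)$ and $H=\max_{[b,b+\tau R]}h$. Differentiating the Bregman divergences gives
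$$-\Delta'(t)=3\tau(1-\tau)\sum_i\int_{s_i}^{s_i^*}\big(g(b+\tau s_i)-g(b+\tau\xi)\big)\,d\xi.$$
Here $\sum_i|s_i^*-s_i|\le2R$ and $s_i,s_i^*\le\min(R,c)$. With $l=\tau\min(R,c)$, we get $-\Delta'(t)\le6\tau R\,(g(b)-g(b+l))$.

If $g(b)>g(b+l)$, then $g(b)=h(\xi)\le H$ for some $\xi\in[b,b+l]$, and $g(b+l)\ge h(b+l)\ge(1-\kappa l/b)h(\xi)$. Since $\kappa l/b\le c/t$, in all cases
$$-\Delta'(t)\le6\tau R\min(1,c/t)\,H.\tag{9}$$

*Case $u^*\le4t$.* Then $H\le2h(t)$, so the right side of (9) is at most $48\tau t\hat h(t)$. By (8), $-J'(t)\le0$.

*Case $u^*>4t$.* Let $\xi_0$ attain $H$, and put $\xi=\max(\xi_0,t)$. The interval $[\xi,(1+\delta)\xi]$ lies in $[y_a,u^*/2]$, and $h\ge H/2$ on it. Hence $d(y_a)\ge\delta tu^*H/4$, and
$$-J'(t)\le6\tau u^*H\le\frac{24\tau}{\delta t}\,d(y_a)\le\frac{d(y_a)}{2t}.$$

Integrating over $t$, with $\log(\ell/\ell^+)\le\theta$, proves the lemma. ∎

**Lemma 3.** *At every update, $\omega\,(y_a-u^*)\le e(u^0)/8+\delta^2\varphi(u^*)$.*

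*Proof.* Let $\ell\le u^0$ be the floor used in the update. Since $y_a\ge(1-\tau)\ell$, the left side is at most
$$2\sigma\ell\,\hat h(\ell)\big((1+\sigma)\ell-u^*\big)_+.\tag{10}$$

Suppose $\ell\ge(1+\delta)u^*$. Integrating $h$ over $[\ell/(1+\delta),\ell]$ gives
$$e(u^0)\ge e(\ell)\ge(\ell-u^*)\,\delta\ell h(\ell)/4.$$
Also $\sigma\ell\le\ell-u^*$. So (10) is at most $16\sigma e(u^0)/\delta=e(u^0)/8$.

Otherwise (10) vanishes unless $u^*/(1+\sigma)<\ell<(1+\delta)u^*$. In that range it is at most $2\sigma\cdot2u^*\cdot2\hat h(u^*)\cdot2\delta u^*\le\delta^2\varphi(u^*)$. ∎

**Lemma 4.** *At the start of the phase, $J(u^0)\le e(u^0)+\delta^2\varphi(R)$, where $R=\max(u^0,u^*)$.*

*Proof.* With $b=(1-\tau)u^0$, the two parts of $J$ satisfy
$$E=\tfrac12\sigma^2(u^0)^2\hat h(u^0),\qquad\Delta\le6\tau R\int_b^{b+\tau\min(R,c)}g(r)\,dr.$$
If $u^*\le(1+2\delta)u^0$, then $g(b)\le2g(R)$. Hence $J\le(\sigma^2+12\tau^2)\varphi(R)\le\delta^2\varphi(R)$.

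Now let $u^*>(1+2\delta)u^0$. Integrating $h$ over $[u^0,(1+\delta)u^0]$ gives $e(u^0)\ge\delta^2(u^0)^2h(u^0)$, so $E\le e(u^0)/2$.

For $r\ge b$, put $\bar r=\max(r,u^0)$. If $(1+\delta)\bar r>u^*$, then $r=\bar r$ and $h(r)\le2g(u^*)$. Otherwise $h\ge h(r)/2$ on $[\bar r,(1+\delta)\bar r]\subseteq[u^0,u^*]$. In both cases
$$h(r)\le2g(u^*)+\frac4\delta\int_{u^0}^{u^*}\mathbf 1\{\xi\ge r\}\frac{h(\xi)}\xi\,d\xi.$$
The right side is nonincreasing in $r$, so it also bounds $g(r)$. Integrate over $r$, noting that the values $r\le\xi$ in the range of integration have measure at most $\min(\xi,\tau u^*)$. This gives
$$\Delta\le12\tau^2\varphi(u^*)+\frac{24\tau}\delta\cdot\frac{u^*\min(1,\tau u^*/u^0)}{u^*-u^0}\cdot e(u^0).$$
The middle fraction is at most $2$ if $u^*\ge2u^0$, and at most $2\tau/\delta$ otherwise. Therefore $\Delta\le\delta^2\varphi(u^*)+e(u^0)/2$. ∎

**Proof of Theorem 1.** In each update, first lower the floors. By Lemma 2 and (7), this raises $\Psi$ by at most $\theta V(y)/2$. Then apply Lemma 1 with the new floors and
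$$F=-W+\sum_{a\in\mathcal A}E_a(u_a(\cdot);\ell_a).$$

To check (6), move from $y$ to $x^+$, and let $\xi$ run from $(A_iz_i)_a$ to $(A_iz_i^+)_a$. All contributions are nonnegative, so the utility $r$ of $a$ satisfies $r\ge(1-\tau)\ell_a+\tau\xi$. For $r\ge(1-\tau)\ell_a$ we have $\partial_r^2E_a\le2h_a(r)$ almost everywhere. The second derivative in $\xi$ of the $a$-th term of $F$ is therefore at most $3\tau^2h_a(r)\le\Gamma_a''(\xi)$. Integrating twice gives (6).

Now $\langle\nabla F(y),y-x^*\rangle=V(y)-\sum_a\omega_a(y_a-u_a^*)$. Lemma 3 and (7) yield
$$\mathbb E\Psi^+\le\Psi-\tfrac\theta2V(y)+\theta\big(V(x^0)/8+\delta^2C\big)+\zeta.$$
By Lemma 4 and (7), initially $\Psi\le2V(x^0)+\delta^2C$. Sum over $\lceil16/\theta\rceil$ updates and use $\Psi\ge0$. Since $T$ is uniform, the output of the phase satisfies
$$\mathbb E\,V(y)\le\tfrac12V(x^0)+3\delta^2C+2\zeta/\theta.$$
Iterate over $L$ phases. The first claim follows from $\operatorname{gap}\le V$, $V(x^\circ)\le V_0$ and $6\delta^2\le1/(10\kappa^2)$.

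For the last claim, positive $R\ge u_a^*$ satisfy $g_a(R)\le\rho w_a^*/R$, so $\varphi_a(R)\le\rho w_a^*\min(R,c_a)$. With $R=\max(u_a,u_a^*)$, bound this minimum either by $u_a+u_a^*$ or by $u_a^\circ\max_{a'}c_{a'}/u^\circ_{a'}$. Summing and using (2) gives $C\le\rho\gamma S$. ∎

## D Proofs of the corollaries

### D.1 Proof of Corollary 1

Let $\rho$ be one minus the smallest exponent, and take $\kappa=\max(1+\rho,\sqrt{\rho\gamma/\varepsilon})$. Then $C/(10\kappa^2)\le\varepsilon S/10$.

Since $u^*\le mu^\circ$, we have $\Phi_a'(u_a^\circ)\le m^\rho w_a^*$. So $V_0\le m^\rho S$. By (2), the computable number $S_0=\sum_au_a^\circ\Phi_a'(u_a^\circ)$ is also at most $m^\rho S$.

Take $L=\lceil\log_2(5m^\rho/\varepsilon)\rceil$ and $\zeta=\theta\varepsilon m^{-\rho}S_0/20$. Theorem 1 gives expected gap at most $\varepsilon S/2$. Markov's inequality and (2) complete the proof. ∎

### D.2 Proof of Corollary 2

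Declare everyone shared. Let $\beta=1-\varepsilon/5$ and $\kappa=2+\lceil5\log(3/\eta)/\varepsilon\rceil$. Define $\chi$ by $\chi(0)=0$, $\chi'(\infty)=0$ and
$$-\chi''(r)=\frac{\kappa^2-4}{2\kappa}\min(r,1/r)^\kappa.$$
Integration gives $\chi'(0)\le1$, $\chi(\infty)=1$, and $1-\chi(r)\le r^{2-\kappa}/\kappa$ for $r\ge1$. So $\chi(r)\ge1-\eta/3$ for $r\ge1/\beta$, and concavity gives $\chi(r)\ge\beta\min(r,1)$ everywhere. Hence
$$(1-\eta/3)\min(\beta^2r,1)\le\chi(r)\le\min(r,1).\tag{11}$$

For each individual take the grid $b_k=\beta^{3-k}(1-\beta)u^\circ_a$, $k\ge0$, up to its first point above $mu_a^\circ$. Interpolate $\Phi$ linearly at $0$ and the grid points, and continue by a constant. The interpolant is $\sum_k\nu_k\min(r,b_k)$ with $\nu_k\ge0$. It is at most $\Phi(r)$ everywhere, and at least $\Phi(\beta r)$ within the grid. Set
$$\tilde\Phi(r)=\sum_k\nu_kb_k\,\chi(r/b_k)\le\Phi(r).$$
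This function is $\kappa$-regular, and $\tilde\Phi'(r)=\int_r^\infty\tilde h\ge r\tilde h(r)/\kappa$. Theorem 1 therefore applies to $\tilde W=\sum_a\tilde\Phi_a$ with $\rho=\kappa$.

Its middle error term is at most $\tilde S/(5\kappa)\le(1-\beta)\tilde S$. Also $V_0\le m\tilde W(u^\circ)\le mW^*$. With $L=\lceil\log_2(3m/\eta)\rceil$ and $\zeta=\theta\eta W(u^\circ)/12$, inequality (2) gives
$$\mathbb E\,W(x)\ge\mathbb E\,\tilde W(x)\ge\tilde W(\beta u')-2\eta W^*/3\quad\text{for all }u'\in\mathcal U.$$
Given $u\in\mathcal U$, take $u'=\beta u+(1-\beta)u^\circ$. Each $\beta^3u'_a$ lies within its grid, so (11) gives
$$\tilde W(\beta u')\ge(1-\eta/3)\,W(\beta^4u')\ge W((1-\varepsilon)u)-\eta W^*/3.$$
This proves the bound.

For the implementation, on each grid cell $\tilde h(r)=Ar^\kappa+A'r^{-\kappa}$, with coefficients given by prefix sums. This is convex, so $\tilde g(r)=\max(\tilde h(r),\tilde g(b_{k+1}))$ on $[b_k,b_{k+1}]$. Any crossing point solves a quadratic equation in $r^\kappa$. All required functions and their integrals can thus be tabulated in $O(\varepsilon^{-1}\log(m/\varepsilon))$ time and space per individual, and then evaluated in closed form. ∎

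### D.3 Proof of Corollary 3

Declare users private, and write $q(x)$ for the vector of item exposures. Let $\bar q=N\|v\|_1/m$ and $Z^2=Nv_1\bar q$. Then $Q/Z^2\le m/N$. The Moreau envelope
$$G_B(q)=\max_{q'\ge0}\ G(q')-\tfrac B2\|q'-q\|_2^2$$
is concave, is at least $G$, and has a $B$-Lipschitz gradient. Let $W_B$ be the corresponding welfare. We show how to turn any $x$ into a ranking whose true welfare is close to $W_B(x)$.

Let $q'$ attain the maximum at $q(x)$, and put $r=(q'-q(x))_+$ and $s=2\|r\|_2/Z$. If $s>0$, the vector $r'=(r-s\bar q/2)_+$ satisfies
$$\|r'\|_1\le\frac{2\|r\|_2^2}{s\bar q}=\frac{sNv_1}2.$$
Let $x^r$ be the average of $x^\circ$ and a ranking that puts $j$ first with probability proportional to $r'_j$. If $s=0$ or $r'=0$, take $x^r=x^\circ$. In all cases $s\,q(x^r)\ge r$.

Set $\hat x=(x+sx^r)/(1+s)$. Monotonicity, concavity and nonnegativity give
$$(1+s)W(\hat x)\ge\sum_i\pi_i(x_i)+G(q')\ge W_B(x)+BZ^2s^2/8.$$
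Using $W(\hat x)\le W^*$ and minimizing over $s$, we obtain
$$W(\hat x)\ge W_B(x)-\frac{2(W^*)^2}{BZ^2}.$$

If $BZ^2\in[4W^*/\varepsilon,8W^*/\varepsilon]$, this loss is at most $\varepsilon W^*/2$. In particular $W^*\le\max W_B\le2W^*$. Moreover, $BQ\le8mW^*/(N\varepsilon)$. Proposition 2, with $L=O(\log(2/\varepsilon))$ and $2^k=O(1+\sqrt{m/N}/\varepsilon)$, gives $\mathbb E\,W_B(x)\ge(1-\varepsilon/2)W^*$.

Finally, $W(u^\circ)\le W^*\le mW(u^\circ)$. It therefore suffices to try $O(\log 2m)$ values of $B$ and keep the best output. ∎

## E Proof of Proposition 3

**Reduction to approximate maximization.** Apart from the row of user $i$, each row of $A_i$ has at most one nonzero entry. After division by $\zeta$, objective (3) thus has the form
$$f(z)=f_0(\langle b,z\rangle)+\sum_jf_j(z_j),$$
with concave scalar functions and $b\in[0,1]^m$.

Suppose $f(z^+)\ge\max f-\xi$. Comparing $z^+$ with $z^++s(z'-z^+)$ bounds the left side of (4) by $\zeta(\xi/s+s\Lambda^{O(1)})$, for every $s\in(0,1]$. It is therefore enough to maximize $f$ to inverse polynomial accuracy in $\Lambda$. Below, "nearly" means to any prescribed accuracy of this kind.

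**The separable case.** First suppose $f_0=0$. We use the decomposition method of [15], with bisection as in [16].

Let $\xi$ be a small inverse power of $\Lambda$. Interpolate $f_j'$ linearly on a grid of mesh $\xi$ in $[0,1]$, extend it by constants, and subtract $\xi z_j$. The resulting $q_j$ is a decreasing bijection of $\mathbb R$ with slopes at most $-\xi$. Binary search inverts it in $O(\log\Lambda)$ operations, without storing the grid. Using the $q_j$ as derivatives changes the objective by $O(m\Lambda\xi)$. Let $z^*$ maximize the modified objective.

For a level $\nu$, put $t_j=q_j^{-1}(\nu)$. Every set $I$ of items satisfies
$$\sum_{j\in I}t_j-\sum_{k\le|I|}v_k\ \le\ \sum_{j\in I}(t_j-z_j^*)\ \le\ \sum_j(t_j-z_j^*)_+.$$
The point $z^*$ maximizes over $X$ the linear form with coefficients $q_j(z_j^*)$. So the set $\{j:q_j(z_j^*)>\nu\}=\{j:z_j^*<t_j\}$ receives the largest possible total exposure, and attains equality throughout.

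Consequently, every set $I$ maximizing the left side attains equality, and one is found by sorting $t$. It satisfies $\sum_{j\in I}z_j^*=\sum_{k\le|I|}v_k$, with $q_j(z_j^*)\ge\nu$ on $I$ and $q_j(z_j^*)\le\nu$ off $I$. The problem splits into two of the same kind: one for $I$ and the first $|I|$ positions, and one for the rest.

Recurse, taking $\nu$ to be the midpoint of the interval known to contain the values $q_j(z_j^*)$. Each level of recursion costs $O(m\log\Lambda)$. After $O(\log\Lambda)$ levels, each $q_j(z^*_j)$ is known within $\xi^2$, hence each $z_j^*$ within $\xi$. Euclidean projection onto $X$ takes $O(m\log m)$ time [17] and does not increase the distance to $z^*$. The total is $O(m\log^2\Lambda)$.

**The coupling term.** Let $f_0'$ denote a supergradient, and let $z(\nu)$ nearly maximize $\nu\langle b,z\rangle+\sum_jf_j(z_j)$. Bisect on $\nu$, starting from bounds on $f_0'$, while maintaining $z_\pm=z(\nu_\pm)$ with
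$$f_0'(\langle b,z_-\rangle)\ge\nu_-,\qquad f_0'(\langle b,z_+\rangle)\le\nu_+.$$
After $O(\log\Lambda)$ steps, $\nu_-$ and $\nu_+$ nearly coincide. Every point of the segment $[z_-,z_+]$ then nearly maximizes $\nu_-\langle b,z\rangle+\sum_jf_j(z_j)$.

Bisect this segment $O(\log\Lambda)$ times, keeping the two inequalities. By concavity and Lipschitz continuity, $\langle b,z_-\rangle$ now nearly maximizes $f_0(r)-\nu_-r$. Adding the two statements shows that $z_-$ nearly maximizes $f$. The cost is $O(m\log^3\Lambda)$.

**The size of $\Lambda$.** A phase lowers utilities by at most a constant factor, so all floors are at least $e^{-O(L)}u_a^\circ$. The entries of row $a$ of $A_i$ are at most $mu^\circ_a$. With the chosen tolerances, the shared terms have polynomially bounded derivatives:

- In Corollary 1, this follows from $L=O(\log(m/\varepsilon))$ and the formula for $\psi$.
- In Corollary 2, $\tilde\Phi'\le\Phi(b_0)/b_0$ and $\tilde h\le\kappa\Phi(b_0)/b_0^2$.
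- In Corollary 3, $w=B(q'-q)$, and $\frac B2\|q'-q\|^2\le G(q')\le(1+\|q'\|_\infty/\bar q)W(u^\circ)$.

A private term may fail to be Lipschitz near zero utility. We then run the solver on the permutahedron $(1-s)X+sx_i^\circ$, with $s$ inverse polynomial. By concavity this loses at most $s(\max f-f(x_i^\circ))$, which is small because $\pi_i\le\pi_i(x^\circ_i)+mu_i^\circ\Phi_i'(u_i^\circ)$. On the smaller set $u_i\ge su_i^\circ$. So $\Phi_i'$ is polynomially bounded there, both for (1) and for nonnegative concave functions.

**Lazy updates.** Between two draws of user $i$, each update divides $p_i-z_i$ by $1+\theta$. So $p_i$ can be brought up to date in $O(m)$ time when needed. In one-sided recommendation $u_i(p)$ is monotone over that period, so its floor is also available. The $m$ item utilities, which are all the utilities in the reciprocal case, are maintained explicitly.

**Sampling.** We use the transfers of Hardy, Littlewood and Pólya [18]. Sort $x_i$ in decreasing order and start from the vector $q=v$. Scan from left to right, filling each deficit $q_k<x_{ik}$ from earlier surpluses $q_j>x_{ij}$. Majorization guarantees enough surplus.

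Each transfer settles a coordinate, so there are at most $m$ of them. A transfer of size $s$ is realized in expectation by swapping the ranks of $j$ and $k$ with probability $s/(q_j-q_k)\le1$, independently of earlier swaps. The resulting permutation has expected exposure $x_i$. ∎

## F Proof of Proposition 1

Take $v=(1,0,\dots,0)$, items $1,\dots,2d$ and users $0,\dots,2d-1$. User $i\ge1$ is linked to items $i$ and $i+1$. User $0$ is linked to item $1$ in the first problem and to item $2d$ in the second. Preferences equal $1$ in both directions on links, and $0$ elsewhere.

User utilities are at most $1$, and item utilities sum to at most $2d$. A perfect matching gives everyone utility $1$, and is optimal by concavity.

The output of user $d$ has the same distribution in both problems. By symmetry, assume that item $d+1$ receives expected exposure at most $1/2$ from this user. In the first problem, items $d+1,\dots,2d$ then have average expected utility $r\le1-\frac1{2d}$. By Jensen's inequality, the expected item welfare is at most $d\,(\Phi(r)+\Phi(2-r))$. This expression is nondecreasing in $r\in[0,1]$, which gives the bound. ∎

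On these paths, $t$ Frank-Wolfe iterations move information $O(t)$ edges. With exact updates, so do $t$ passes of our algorithm, except with exponentially small probability: $d$ given users are drawn in a given order with probability at most $\binom{tN}{d}N^{-d}\le t^d/d!$.
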